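# The Price of Noise in Dimension-Free Dynamic Programming for Continuous-State Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov decision processes (MDPs) that discretize a controlled diffusion with analytic coefficients, Lipschitz rewards, finitely many actions and $q$ sources of noise. Let $N$ be the number of model evaluations needed to compute the optimal value at one state to accuracy $\varepsilon$, uniformly in the state dimension. We prove that $\ln\ln N$ has order $\sqrt{\ln(1/\varepsilon)\ln\min(q,1/\varepsilon)}$. A cost of $\exp(\varepsilon^{-o(1)})$ is therefore possible exactly when $q=\varepsilon^{-o(1)}$, and an adaptive discretization of the state space then attains it. For $q\ge\varepsilon^{-5}$, $\ln N$ equals $1/\varepsilon$ up to logarithms, so tree search has the optimal exponent. The lower bounds are unconditional and hold for known affine dynamics.

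## 1. Introduction

Dynamic programming on a grid has a cost exponential in the state dimension. For some deterministic problems with finitely many actions, max-plus methods replace it by a cost polynomial in the dimension and exponential in the inverse accuracy [McE07, Qu14].

Berthier and Bach [BB20] apply max-plus approximation to deterministic continuous-state MDPs. Their basic subproblem involves $T^\rho w$, the image of a basis function $w$ under $\rho$ steps of the Bellman operator. They use two devices to limit the cost: they hold the action constant over many steps, and they adapt the discretization to the instance. They leave the stochastic case open.

We ask what it costs to evaluate $T^\rho w$ at a single state in the presence of noise, by any method and in any dimension. The answer depends on the number of noise sources, and a version of each of the two devices is optimal in its own regime.

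This paper makes three contributions:

- we reduce a stochastic MDP with few noise sources to a finite MDP of subexponential size, independent of the state dimension (section 3.1);
- we prove a matching lower bound for every number of sources, by showing that noise lets a smooth system record the actions played (section 4.2);
- we find the exact exponent when there are many sources, where searching over piecewise constant actions is optimal (sections 3.2 and 4.3).

**Setting:** The state space is $\mathbb R^d$ with the Euclidean norm. There are $M\ge2$ actions and $\rho$ steps of length $\tau=1/\rho$. At each step, after the action $a$ is chosen, a source $i\in\{1,\dots,q\}$ and a sign are drawn uniformly. With $b=(i,\pm)$, the dynamics and the Bellman operator are

$$\varphi_{a,b}(s)=s+\tau f_a(s)\pm\sqrt\tau\,g_i(s),\qquad TV(s)=\tau r(s)+\max_a\mathbb E_bV(\varphi_{a,b}(s)).$$

This discretizes the diffusion $ds=f_a(s)\,dt+q^{-1/2}\sum_ig_i(s)\,dW^i$. We fix a constant $L\ge32$ and assume:

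(A1) for each $s\in\mathbb R^d$ there is $R\in[1,1+\|s\|]$ such that all $f_a$ and $g_i$ extend holomorphically to the complex ball of center $s$ and radius $R$, with norm at most $LR$;

(A2) the running reward $r$ and the terminal reward $w$ are 1-Lipschitz and bounded by 1.

Assumption (A1) covers fields bounded by $L$ on a complex strip of half-width 1. It also covers affine fields whose linear and constant parts have norm at most $L/2$.

A *query* at $s$ returns all of $f_a(s)$, $g_i(s)$, $r(s)$ and $w(s)$. Let $N=N(\varepsilon,q,\rho)$ be the least number of queries with which, in every dimension and on every instance, a randomized algorithm can compute $T^\rho w(0)$ within $\varepsilon$ with probability at least $2/3$. Write $\ell=\ln(1/\varepsilon)$. Constants $c,C>0$ depend only on $M$ and $L$ and may change from line to line. Throughout, $\varepsilon$ is smaller than such a constant.

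**Theorem.** *For every $q\ge2$,*

$$c\sqrt{\ell\,\ln\min(q,1/\varepsilon)}\ \le\ \ln\ln N\ \le\ C\sqrt{\ell\,\ln\min(q,1/\varepsilon)}.$$

*If $q\ge\varepsilon^{-5}$, then*

$$\frac{c}{\varepsilon\sqrt\ell}\ \le\ \ln N\ \le\ \frac{C\ell}{\varepsilon}.$$

*The upper bounds hold for every $\rho$. The lower bounds hold for all $\rho\ge\rho_0(\varepsilon,q)$, even when the dynamics is affine and known and $r=0$.*

The theorem is the combination of Propositions 1 to 4 below.

## 2. Short-Time Expansions

Call a pair $\omega=(a,b)$ a *letter*, so that $s_{t+1}=\varphi_{\omega_t}(s_t)$. There are $m=2qM$ letters. A policy chooses each action from the past letters, and $T^\rho w(0)$ is the maximum over policies of $\mathbb E[\tau\sum_{t<\rho}r(s_t)+w(s_\rho)]$. For a random vector, write $\|X\|_k=(\mathbb E\|X\|^k)^{1/k}$.

By (A1) and Cauchy's inequality, the fields are $L$-Lipschitz and have norm at most $L(1+\|s\|)$. Let $s_t$ and $s'_t$ be driven by the same letters. Expand $(1+\|s_{t+1}\|^2)^2$ and $\|s_{t+1}-s'_{t+1}\|^2$. The terms odd in the random sign have zero mean, so each step multiplies either expectation by at most $1+C\tau$. Hence, for every policy and $t\le\rho$,

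$$\|s_t\|_4\le C(1+\|s_0\|),\qquad \|s_t-s'_t\|_2\le e^{Ct\tau}\|s_0-s'_0\|.\tag{1}$$

Define the difference operators $\nabla_\omega\phi=\phi\circ\varphi_\omega-\phi$ and $\bar\nabla_a=\mathbb E_b\nabla_{a,b}$. For a word $v=v_1\cdots v_k$, let $\nabla_v=\nabla_{v_1}\cdots\nabla_{v_k}$.

**Lemma 1.** *Let $8LK\sqrt\tau\le1$ and $1\le k\le K$. Let $\phi$ be the identity or one of the $f_a$. If $j$ of the operators $D_1,\dots,D_k$ have the form $\bar\nabla_a$ and the others the form $\nabla_\omega$, then*

$$\|D_1\cdots D_k\phi(s)\|\le(CK\sqrt\tau)^{k+j}(1+\|s\|).$$

*Proof.* On the ball of radius $R$ around $s$ given by (A1), $\phi-\phi(s)$ is bounded by $2LR$. Put $\eta=R/(2K)$ and $x=4LK\sqrt\tau\le1/2$.

Suppose that $\psi$ is holomorphic and bounded by $G$ on the concentric ball of radius $R'\le R$, and let $z$ lie in the ball of radius $R'-\eta$. The displacement $\zeta=\varphi_\omega(z)-z$ has norm at most $x\eta$. The $i$-th Taylor coefficient of $\lambda\mapsto\psi(z+\lambda\zeta)$ is therefore at most $Gx^i$, which gives $\|\nabla_\omega\psi(z)\|\le2Gx$.

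Averaging over $b$ turns the first-order term into $\tau D\psi(z)f_a(z)$, of norm at most $2LK\tau G\le Gx^2$. Thus $\|\bar\nabla_a\psi(z)\|\le3Gx^2$. Apply these bounds $k$ times. □

Let $n_t(v)$ be the number of occurrences of $v$ as a subsequence of $\omega_0\cdots\omega_{t-1}$. It equals 1 for the empty word, and

$$n_{t+1}(v\omega)=n_t(v\omega)+\mathbf 1_{\omega_t=\omega}\,n_t(v).\tag{2}$$

**Lemma 2.** *Let $\tau\le h$ and $8LK\sqrt h\le1$. For every policy and every $t\le h/\tau$,*

$$\Big\|s_t-\sum_{|v|<K}n_t(v)\,\nabla_v\mathrm{id}(s_0)\Big\|_2\le(CK\sqrt h)^K(1+\|s_0\|).$$

*Proof.* Define the remainders

$$\mathcal R^k_t\phi=\phi(s_t)-\sum_{|v|<k}n_t(v)\nabla_v\phi(s_0),\qquad e_k(\phi)=\max_{t\le h/\tau}\|\mathcal R^k_t\phi\|_2.$$

By telescoping and (2), $\mathcal R_t^k\phi=\sum_{j<t}\mathcal R_j^{k-1}\nabla_{\omega_j}\phi$ for $k\ge1$. Given the past and the action $a_j$, the $j$-th term has mean $\mathcal R_j^{k-1}\bar\nabla_{a_j}\phi$. The centered terms are orthogonal. Bounding the term of the chosen action by a sum over all actions, we get

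$$e_k(\phi)\le M\frac h\tau\max_ae_{k-1}(\bar\nabla_a\phi)+M\sqrt{\frac h\tau}\max_\omega e_{k-1}(\nabla_\omega\phi).$$

Iterate $K$ times from $\phi=\mathrm{id}$, and bound $e_0$ by Lemma 1 and (1). This gives $2^K$ terms. A term containing $j$ averaged operators is at most $CM^K(CK\sqrt h)^{K+j}(1+\|s_0\|)$. Since $K\sqrt h\le1$, the claim follows. □

The vector $\nabla_v\mathrm{id}(s_0)$ is a signed sum of states reached in at most $|v|$ steps. So, for a time $h$, every policy stays close to the affine hull of the states reachable in fewer than $K$ steps. This hull has dimension at most $m^K$, whatever $d$ and $\tau$ are.

## 3. Approximate Value Iteration

### 3.1. A Finite MDP for Few Noise Sources

Let $2\le q\le1/\varepsilon$, and set

$$K=\big\lceil\sqrt{\ell/\ln q}\,\big\rceil+3,\qquad J=\big\lceil e^{6\sqrt{\ell\ln q}}\,\big\rceil,\qquad\delta=J^{-K/3}.$$

Then $J\delta\le\varepsilon^2$. When $\rho\ge J$, choose times $0=t_0<\dots<t_J=\rho$ that cut the horizon into blocks of duration at most $2/J$.

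For a state $x$, let $\mathcal B(x)$ be the ball of center $x$ and radius $(1+\|x\|)/\delta$. Intersect it with $x+\mathrm{span}\{\nabla_v\mathrm{id}(x):1\le|v|<K\}$. A cubic lattice gives a $\delta(1+\|x\|)$-net $\mathcal G(x)$ of this intersection, with at most $\Gamma=(3m^K/\delta^2)^{m^K}$ points.

**Algorithm 1** Value iteration on adaptive grids

1. Set $\hat s_0=0$. For $t_j<t\le t_{j+1}$, define $\hat s_t$ from the letters as follows.
   - Let $x=\hat s_{t_j}$, and let $n(v)$ count subsequences of the letters since time $t_j$.
   - Project $\sum_{|v|<K}n(v)\nabla_v\mathrm{id}(x)$ onto $\mathcal B(x)$, and round it to $\mathcal G(x)$.
2. Form the finite MDP whose state at time $t\in[t_j,t_{j+1})$ is $(t,\hat s_{t_j},(n(v))_{|v|<K})$. Its transitions are given by (2) and step 1. Its rewards are $\tau r(\hat s_t)$ and finally $w(\hat s_\rho)$.
3. Solve this MDP by backward value iteration and return its initial value.

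**Proposition 1.** *Let $2\le q\le1/\varepsilon$ and $F=\exp(C\sqrt{\ell\ln q})$. One can compute $T^\rho w(0)$ within $\varepsilon$, together with an $\varepsilon$-optimal policy, deterministically with $e^F$ queries and $d\,(2\rho)^F$ real arithmetic operations.*

*Proof.* If $\rho<J$, solve the full tree, which has at most $m^J$ nodes. Otherwise run Algorithm 1. Since $K\le C\sqrt\ell$ and $J\ge e^{4\sqrt\ell}$, Lemma 2 applies with $h=2/J$, and $(CK\sqrt h)^K\le\delta$.

Fix a policy and condition on the letters before $t_j$. Let $s'_t$ be the exact trajectory restarted from $x=\hat s_{t_j}$. The distance from $s'_t$ to $\mathcal B(x)$ is at most $\delta\|s'_t-x\|^2/(1+\|x\|)$. As projection is non-expansive, Lemma 2 and (1) give $\|s'_t-\hat s_t\|_2\le C\delta(1+\|x\|)$ throughout the block.

Remove the conditioning and put $\eta_j=\|s_{t_j}-\hat s_{t_j}\|_2$. By (1),

$$\|s_t-\hat s_t\|_2\le e^{C/J}\eta_j+C\delta(1+\eta_j)\qquad(t_j<t\le t_{j+1}).$$

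Since $\delta\le1/J$, induction gives $\|s_t-\hat s_t\|_2\le CJ\delta\le C\varepsilon^2$ for all $t$. Every policy thus has the same return in the two MDPs up to $C\varepsilon^2$. This proves both accuracy claims.

The points $\hat s_t$ take at most $2\Gamma^J$ values, and each value needs at most $m^K$ queries. The vector of counts takes at most $(\rho^K+1)^{m^K}$ values. The cost bounds follow because $\ln J$ and $K\ln m$ are at most $C\sqrt{\ell\ln q}$. □

This proof is unchanged if $g_i$ and $r$ also depend on the action. For $\rho$ polynomial in $1/\varepsilon$, the running time is $d$ times a bound of the same form as the number of queries.

### 3.2. Constant Actions for Any Number of Sources

**Proposition 2.** *For all $q$ and $\rho$, $\ln N\le C\ell/\varepsilon$.*

*Proof.* Let $J=\lceil C_1/\varepsilon\rceil$ for a large constant $C_1$. If $\rho\le J$, go directly to step 3. Otherwise use $J$ blocks of duration at most $h=2/J$.

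*Step 1: holding the action costs $Ch$.* Let an optimal policy produce actions $a_t$ and states $s_t$. A second policy simulates it on the same noise and plays actions $a'_t$. Define the deficits

$$D_a(t)=\tau\sum_{j<t}(\mathbf 1_{a_j=a}-\mathbf 1_{a'_j=a}).$$

At the start of each block, the second policy picks an action of largest deficit and holds it. The deficits sum to zero, so the chosen one is nonnegative, and it is the only one that can decrease. Hence $-h\le D_a\le Mh$ at all times.

Let $\xi_t=\tau\sum_{j<t}(f_{a_j}-f_{a'_j})(s_j)$. Summation by parts gives

$$\xi_t=\sum_a\Big(D_a(t)f_a(s_t)-\sum_{j<t}D_a(j+1)\,\nabla_{\omega_j}f_a(s_j)\Big).$$

The factor $D_a(j+1)$ is known before the noise of step $j$. By Lemma 1, $\nabla_{\omega_j}f_a(s_j)$ has norm at most $C\sqrt\tau(1+\|s_j\|)$, and its conditional mean has norm at most $C\tau(1+\|s_j\|)$. Separating the martingale part yields $\|\xi_t\|_2\le Ch$.

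The trajectory $s'$ of the second policy satisfies

$$\|s_t-s'_t\|_2^2\le3\|\xi_t\|_2^2+6L^2\tau\sum_{j<t}\|s_j-s'_j\|_2^2.$$

Gronwall's lemma gives $\|s_t-s'_t\|_2\le Ch$.

*Step 2: simulating a block.* Cut each block into at most $J$ pieces, each a single step or of duration at most $4/J^2$. On each piece, freeze $f_a$, $g_i$ and $r$ at their initial values. Before the last step of a piece, the exact state has moved by at most $C/J$ in $L^2$. The same Gronwall argument shows that freezing changes every return by at most $C/J$. We obtain an MDP with $J$ stages whose value is within $\varepsilon/2$ of $T^\rho w(0)$. Sampling one of its transitions takes at most $J$ queries.

*Step 3: sparse sampling [KMN02].* Grow a tree with $n=J^6$ independent transitions per action at each node, and run backward induction on empirical averages. Consider, at one node and action, the average of the reward plus the *true* next value. By Hoeffding's inequality, it is within $\varepsilon/(2J)$ of its mean except with probability $2e^{-cJ^2}$. A union bound over the $e^{O(J\ln J)}$ nodes shows that, with probability at least $2/3$, all these errors are that small. They add up to at most $\varepsilon/2$ at the root. The number of queries is $e^{O(J\ln J)}$. □

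## 4. Lower Bounds

### 4.1. Reduction to Separated Sets

Let $p\le q$ and $B=p^{-1/2}W$, where $W$ is a standard Brownian motion in $\mathbb R^p$. Time now runs over $[0,1]$. Call an Itô system

$$ds=f_{u(t)}(s)\,dt+\sum_{i\le p}g_i(s)\,dB^i,\qquad s(0)=0,$$

*admissible* if its fields are affine, with linear and constant parts of norm at most 8. A *control* is a deterministic piecewise constant function $u:[0,1]\to\{\pm1\}$.

**Lemma 3.** *Consider an admissible system and a finite set $\mathcal U$ of controls. Suppose that under each $u\in\mathcal U$, the state $s(1)$ lies in a closed set $\mathcal K_u$ with probability at least $1/2$. If these sets are pairwise at distance at least $20\varepsilon$, then $N\ge|\mathcal U|/3$ for all large $\rho$.*

*Proof.* Assign each $g_i$, multiplied by $(q/(p\lfloor q/p\rfloor))^{1/2}\le\sqrt2$, to $\lfloor q/p\rfloor$ sources. Give the remaining sources the zero field, and duplicate an action if $M>2$. This MDP satisfies (A1). For a fixed control, its final state converges in law to $s(1)$ as $\rho\to\infty$, by the diffusion approximation theorem [SV79, §11.2] applied on each interval where $u$ is constant.

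Take $r=0$ and $w_u=(6\varepsilon-\mathrm{dist}(\cdot,\mathcal K_u))_+$. These rewards have disjoint supports. For large $\rho$, each has optimal value above $2\varepsilon$, while $w=0$ has value zero.

An algorithm behaves identically on $w=0$ and on $w_u$ until it queries the support of $w_u$. On $w=0$, a correct algorithm must therefore query each support with probability at least $1/3$. Sum over $u$. □

The reward is fixed before the noise is drawn. We must therefore separate the states produced by different controls under *different* noise paths.

### 4.2. Noise as a Recording Medium

We construct functions of time that are linear in a vector of noise features and concentrated on a very short interval. The state will store enough moments both to certify this concentration and to read the action played there.

Let $p\ge2$, and let $k$ be a multiple of 20 that is at least a large constant $k_0$, itself a multiple of 20. Put $K=2k$ and $n=p^{k/20}$.

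Let $\mathbb T$ be the algebra of noncommutative polynomials in $e_1,\dots,e_p$, truncated above degree $K$, with the monomials as an orthonormal basis. Let $|x|$ be the sum of the Euclidean norms of the homogeneous parts of $x$. This norm is submultiplicative, and it bounds the Euclidean operator norm of multiplication by $x$.

View $B$ as $\sum_iB^ie_i$. Let $I_{s,t}$ solve $dI=I\,dB$ with $I_{s,s}=1$, so that its coordinates are the iterated Itô integrals. We use three standard facts. First, $I_{0,t}=I_{0,s}I_{s,t}$ with independent factors. Second, the coordinates of $I_{s,s+h}$ are orthogonal in $L^2$, and one of degree $j$ has second moment $(h/p)^j/j!$. Third, by hypercontractivity, the part of degree $j$ has $L^4$ norm at most $(3h)^{j/2}/\sqrt{j!}$. Summing over degrees gives

$$\big\||I_{s,s+h}|\big\|_4\le C,\qquad\big\||I^{\ge k}_{s,s+h}|\big\|_4\le Ch^{k/2},\tag{3}$$

where $I^{\ge k}$ keeps the degrees at least $k$.

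We also use the Carbery–Wright inequality [CW01]: a nonzero polynomial $X$ of degree at most $K$ in Gaussian variables satisfies $\mathbb P(|X|<\alpha\|X\|_2)\le CK\alpha^{1/K}$. By approximation, it holds for sums of Wiener chaoses of order at most $K$.

**Lemma 4.** *For each $t_0\in(0,1)$ there is a random unit vector $\nu\in\mathbb T$ such that $P(t)=\langle\nu,I_{0,t}\rangle$ satisfies:*

*(a) $\|P(t)\|_4\le C$ for all $t$, and $\|P(t)\|_4\le Cp^{-k^2/2}$ for $t\le t_0$;*

*(b) $\mathbb P(|P(t)|<p^{-k^2/10})\le10^{-3}$ for each $t\in[t_0+1/(8n),1]$.*

*Proof.* Cut $[0,t_0]$ into $p^k$ equal intervals with left endpoints $\theta_j$. Consider the products of the $I_{0,\theta_j}$ with a monomial of degree less than $k$ on the right. There are fewer than $p^{2k}<\dim\mathbb T$ of them. Choose $\nu$ orthogonal to all of them, as a measurable function of the path up to $t_0$. On the $j$-th interval, $P(t)=\langle\nu,I_{0,\theta_j}I^{\ge k}_{\theta_j,t}\rangle$. Now (a) follows from (3).

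For $t>t_0$, write $P(t)=\langle\nu',I_{t_0,t}\rangle$, where $\nu'$ depends only on the path up to $t_0$ and $\|\nu'\|\ge1/|I_{0,t_0}^{-1}|$. We have $I^{-1}=\sum_{j\le K}(1-I)^j$. So (3) gives $\|\nu'\|\ge C^{-K}$, except with probability $10^{-3}/2$.

Condition on such a past. By orthogonality, $P(t)$ has conditional $L^2$ norm at least $C^{-K}(8npK)^{-K/2}$. By the Carbery–Wright inequality, except with conditional probability $10^{-3}/2$,

$$|P(t)|\ge(CK^3pn)^{-k}.$$

For $k\ge k_0$ we have $CK^3p\le n$, whatever $p\ge2$ is. The right side is then at least $n^{-2k}=p^{-k^2/10}$. □

**Proposition 3.** *For $q\ge2$ and all large $\rho$, $\ln\ln N\ge c\sqrt{\ell\ln\min(q,1/\varepsilon)}$.*

*Proof.* *Step 1: time reversal.* Let $\bar I$ be the iterated integrals of the reversed motion $\bar B_t=B_{1-t}-B_1$. Put $\Sigma=p^{-1}\sum_ie_i^2$, and let $Z$ solve $dZ=Z(dB+\Sigma\,dt)$ with $Z_0=1$. In Stratonovich form,

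$$d\bar I=\bar I(\circ\,d\bar B-\tfrac12\Sigma\,dt),\qquad dZ=Z(\circ\,dB+\tfrac12\Sigma\,dt).$$

It follows that $\bar I_{0,1-t}=\bar I_{0,1}Z_t$. Indeed, for piecewise linear paths this is a change of variable in an ordinary differential equation, and it passes to the Wong–Zakai limit. Set $\Phi_t=I_{0,t}\otimes Z_t$.

*Step 2: concentrated functions.* Cut $[0,1]$ into $n$ equal slots, and fix a slot with center $t^*$. Apply Lemma 4 to $B$ at time $t^*-1/(4n)$, and to $\bar B$ at time $1-t^*-1/(4n)$. Call the resulting functions $P$ and $\bar P$. By step 1,

$$Q(t):=P(t)\bar P(1-t)=\langle\lambda,\Phi_t\rangle$$

for a random vector $\lambda$ with $\|\lambda\|\le|\bar I_{0,1}|$. Call the slot *good* if

$$\|\lambda\|\le C,\qquad\int_{|t-t^*|>1/(4n)}Q^2\le Cp^{-k^2},\qquad\int_{|t-t^*|\le1/(4n)}Q^2\ge\frac{p^{-2k^2/5}}{8n}.\tag{4}$$

For large $C$, each of the first two conditions fails with probability at most $10^{-3}$, by (3), Lemma 4(a) and Markov's inequality. By Lemma 4(b), with probability at least $1-4\cdot10^{-3}$ we have $|Q|\ge p^{-k^2/5}$ on at least half of the interval $|t-t^*|\le1/(8n)$. This implies the third condition.

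Each slot is thus good with probability at least $0.99$. With probability at least $1/2$, at most $n/50$ slots are bad. Call this event $\mathcal E$. It does not involve the control.

*Step 3: the system.* The state contains four registers,

$$\int_0^t\chi(t')\,\Phi_{t'}\otimes\Phi_{t'}\,dt',\qquad\chi(t')\in\{1,\ t',\ t'^2,\ u(t')\}.$$

It also contains the nonconstant coordinates of $t^j\,\Phi_t\otimes\Phi_t$ for $j\le2$. Give such a coordinate the degree $j$ plus its tensor degree, and give the registers degree $4K+3$.

By Itô's formula, this is an affine system started at zero, of dimension $d\le p^{Ck}$. Its coefficients are bounded by $C$, and the differential of each coordinate involves only coordinates of lower degree. Multiplying each coordinate of degree $j$ by $(c/d)^j$ therefore makes it admissible. This scales the registers by a factor at least $p^{-Ck^2}$.

*Step 4: separation.* By the Gilbert–Varshamov bound, there are at least $e^{n/8}$ vectors in $\{\pm1\}^n$ that pairwise differ in at least $n/4$ places. Regard them as controls that are constant on the slots. Let $\mathcal K_u$ be the closure of the set of final states produced by $u$ on $\mathcal E$.

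Take a state produced by $u$ on a path in $\mathcal E$, and let $u'$ be another of these controls. Some slot that is good for this path has $u=\sigma$ and $u'=-\sigma$. Fix its center $t^*$ and its vector $\lambda$. For an arbitrary control $\tilde u$ and an arbitrary path, the quantity

$$\Lambda=\int_0^1\big(4n^2(t-t^*)^2-\sigma\tilde u(t)\big)\langle\lambda,\Phi_t\rangle^2\,dt$$

is one fixed linear form in the unscaled registers, of norm at most $Cn^2$.

If $\tilde u=u'$, the weight in parentheses is nonnegative, both inside and outside the slot. So $\Lambda\ge0$ for *every* noise path.

If $\tilde u=u$, the weight is at most $-3/4$ for $|t-t^*|\le1/(4n)$, and at most $5n^2$ elsewhere. On our chosen path, (4) gives

$$\Lambda\le-c\,n^{-1}p^{-2k^2/5}+Cn^2p^{-k^2}\le-p^{-k^2}.$$

After the scaling of step 3, the sets $\mathcal K_u$ are therefore at distance at least $20p^{-C_0k^2}$ from each other, for a constant $C_0$.

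*Step 5: parameters.* Take $p=\min(q,\lfloor\varepsilon^{-1/(C_0k_0^2)}\rfloor)$. Let $k$ be the largest multiple of 20 with $C_0k^2\ln p\le\ell$. Then $k\ge k_0$ and $\ln n\ge c\sqrt{\ell\ln p}$. Lemma 3 gives $N\ge e^{n/8}/3$, and $\ln p\ge c\ln\min(q,1/\varepsilon)$. □

### 4.3. The Exact Exponent for Many Sources

With many sources, the single vector $\int uB\,dt$ can hold about $1/\varepsilon$ bits of the control. They are written in a random orthonormal frame. We show that two matrices of Lévy areas constrain this frame enough to tell controls apart. The key estimate is the following.

**Lemma 5.** *Let $n$ be large and $\kappa=c_0/\sqrt{\ln n}$, for a small absolute constant $c_0$. Let $\mathcal P$ be the set of real $n\times n$ matrices $P$ of operator norm at most 1 such that*

$$\sum_{j,l}\Big(\frac{j-l}n\Big)^2P_{jl}^2\le\kappa^2,\qquad\sum_{j,l}(P_{j+1,l+1}-P_{jl})^2\le\kappa^2,\tag{5}$$

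*where the sums run over the indices for which the entries exist. For independent uniform $\sigma,\sigma'\in\{\pm1\}^n$, the quantity $\Psi(\sigma,\sigma')=\sup_{P\in\mathcal P}\sigma'^\top P\sigma$ exceeds $n/2$ with probability at most $Ce^{-cn}$.*

*Proof.* Expand the diagonal $j-l=a$ of $P$ in the orthonormal eigenbasis of the Laplacian of a path with $n-|a|$ vertices. The eigenvalue of index $b$, for $0\le b<n-|a|$, is $4\sin^2\frac{\pi b}{2(n-|a|)}\ge b^2/n^2$. By (5) and $\sum P_{jl}^2\le n$, the coefficients satisfy

$$\sum_{a,b}(a^2+b^2+\kappa^2n)\hat P_{ab}^2\le3\kappa^2n^2.$$

The entries of $\sigma'\sigma^\top$ are orthonormal random variables, so its coefficients in the same basis have second moment 1. By the Cauchy–Schwarz inequality,

$$\mathbb E\Psi\le\sqrt3\,\kappa n\Big(\sum_{a,b}\frac1{a^2+b^2+\kappa^2n}\Big)^{1/2}\le C\kappa n\sqrt{\ln n}\le n/4.$$

Talagrand's inequality [Tal95] states that a convex $\beta$-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $Ce^{-ct^2/\beta^2}$. Both $\sigma'\mapsto\Psi$ and $\sigma\mapsto\mathbb E_{\sigma'}\Psi$ are convex and $\sqrt n$-Lipschitz. Apply the inequality to each with $t=n/8$. □

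**Proposition 4.** *For $q\ge\varepsilon^{-5}$ and all large $\rho$, $\ln N\ge c/(\varepsilon\sqrt\ell)$.*

*Proof.* *Step 1: the system.* Let $n$ be large and $p=n^5$. Put $z_t=e^{2\pi\mathrm it}$ and $B^z_t=\int_0^tz\,dB$. The state is $(z-1,B,zB,B^z,X,Y,y)$, with complex entries read as pairs of reals, where

$$dX=\tfrac12(dB\,B^\top-B\,dB^\top),\qquad dY=\tfrac12(dB\,(zB)^\top-B^z\,dB^\top),\qquad dy=uB\,dt.$$

This system is admissible. Matrices in the state carry the Hilbert–Schmidt norm $\|\cdot\|_{\rm HS}$.

On $L^2([0,1];\mathbb C)$, let $A$ have kernel $\frac12\mathrm{sgn}(t-s)$, and let $S$ be multiplication by $z$. The functions $\phi_j(t)=e^{\mathrm i\pi(2j+1)t}$, $j\in\mathbb Z$, form an orthonormal basis, and

$$A\phi_j=\alpha_j\phi_j,\qquad\alpha_j=\frac1{\mathrm i\pi(2j+1)},\qquad S\phi_j=\phi_{j+1}.$$

For an operator with kernel $H$, let $\mathbf I(H)=\iint H(t,s)\,dB_t\,dB_s^\top$ be its double Wiener–Itô integral. It satisfies $\mathbb E\|\mathbf I(H)\|_{\rm HS}^2\le2\|H\|_{\rm HS}^2$. With $U(t)=\int_t^1u$, we have

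$$X_1=\mathbf I(A),\qquad Y_1=\mathbf I(SA),\qquad y_1=\int_0^1U\,dB.$$

*Step 2: the controls.* Let $F=\{n,\dots,2n-1\}$ and $\theta=c/(n\sqrt{\ln n})$. For $\sigma\in\{\pm1\}^F$, define

$$x_\sigma=-\frac{\mathrm i}{\sqrt n}\sum_{j\in F}\sigma_j\phi_j,\qquad U_\sigma=\frac\theta{\sqrt2}(x_\sigma+\bar x_\sigma)=\theta\sqrt{\frac2n}\sum_{j\in F}\sigma_j\sin(\pi(2j+1)t).$$

Then $\|U_\sigma\|=\theta$ and $U_\sigma(1)=0$. By the Salem–Zygmund inequality for random trigonometric polynomials [SZ54], at least half of the sign vectors satisfy $\sup|\dot U_\sigma|\le C\theta n\sqrt{\ln n}\le1$.

Draw sign vectors independently among these. By Lemma 5 and a union bound, we obtain a family of at least $e^{cn}$ distinct vectors with $\Psi(\sigma,\sigma')\le n/2$ for every pair of different members. For each member, choose a control $u$ with $\int_t^1u$ uniformly within $n^{-2}$ of $U_\sigma$. This is possible because $U_\sigma$ is 1-Lipschitz and vanishes at 1.

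*Step 3: the typical states.* Let $D=\lceil n^{5/2}\rceil$, and let $\mathcal H$ be the span of the $\phi_j$ with $-D\le j<D$. This space is closed under conjugation. Let $A_1$ and $A_2$ be the compressions of $A$ and $SA$ to $\mathcal H$. They differ from $A$ and $SA$ by at most $CD^{-1/2}$ in Hilbert–Schmidt norm.

In a real orthonormal basis of $\mathcal H$, the map $G\psi=\int\psi\,dB$ is a $p\times2D$ matrix with independent $\mathcal N(0,1/p)$ entries. For an operator $H$ on $\mathcal H$,

$$\mathbf I(H)=GHG^*-\frac{\mathrm{tr}H}p\,\mathrm{Id}.$$

The last term has Hilbert–Schmidt norm at most $\sqrt{2D/p}\,\|H\|_{\rm HS}$. With probability at least $0.9$, all singular values of $G$ are within $C\sqrt{D/p}$ of 1 [DS01]. Its polar factor $E$ is then a real isometry within $C\sqrt{D/p}$ of $G$ in operator norm.

By these bounds and Markov's inequality, with probability at least $1/2$ the triple $(X_1,Y_1,y_1)$ is within $Cn^{-5/4}$ of

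$$\mathcal O_\sigma=\{(EA_1E^*,\ EA_2E^*,\ EU_\sigma):E\text{ a real isometry from }\mathcal H\text{ to }\mathbb C^p\}.$$

Let $\mathcal K_u$ be the set of states with this property.

*Step 4: separation.* Let $\Delta=c_1/(n\sqrt{\ln n})$ for a small constant $c_1$. Suppose that two different members $\sigma,\sigma'$ have triples within $\Delta$ of each other, given by isometries $E,E'$. The operator $O=E'^*E$ is a real contraction. For $i=1,2$,

$$[O,A_i]=E'^*(EA_iE^*-E'A_iE'^*)E,$$

so $\|[O,A_i]\|_{\rm HS}\le\Delta$. In the basis $(\phi_j)$, for $|j|,|l|\le2n$,

$$[O,A_1]_{jl}=(\alpha_l-\alpha_j)O_{jl},\qquad[O,A_2]_{j+1,l}-[O,A_1]_{jl}=\alpha_l(O_{j+1,l+1}-O_{jl}).$$

For $j,l\in F$ we have $|\alpha_l-\alpha_j|\ge c|j-l|/n^2$ and $|\alpha_l|\ge c/n$. If $c_1$ is small, the real part $P$ of the block $(O_{jl})_{j,l\in F}$ therefore satisfies (5). Hence

$$\mathrm{Re}\langle x_{\sigma'},Ox_\sigma\rangle=\sigma'^\top P\sigma/n\le1/2.$$

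For $l\in F$ and $j<0$ we have $|\alpha_l-\alpha_j|\ge c/n$. Since $\bar x_{\sigma'}$ is supported on negative indices, $|\langle\bar x_{\sigma'},Ox_\sigma\rangle|\le Cn\Delta\le1/4$. It follows that

$$\|EU_\sigma-E'U_{\sigma'}\|^2=2\theta^2\big(1-\mathrm{Re}\langle x_{\sigma'},Ox_\sigma\rangle-\mathrm{Re}\langle\bar x_{\sigma'},Ox_\sigma\rangle\big)\ge\theta^2/2.$$

This exceeds $\Delta^2$ for small $c_1$, a contradiction.

The sets $\mathcal O_\sigma$ are thus $\Delta$-separated. Since $n^{-5/4}=o(\Delta)$, the sets $\mathcal K_u$ are $\Delta/2$-separated. Choose $n=\lfloor c/(\varepsilon\sqrt\ell)\rfloor$, so that $\Delta/2\ge20\varepsilon$ and $p\le q$. Lemma 3 concludes the proof. □

## 5. Comparison with Earlier Dimension-Free Methods

**Max-plus methods:** For deterministic switched linear-quadratic problems, Qu [Qu14] bounds the cost of McEneaney's method [McE07] by $M^{O(\ell/\varepsilon)}d^3$. Stochastic versions appear in [MKH11, AF16]; we know of no matching complexity bounds for them. The lower bound $\varepsilon^{-d/2}$ of [GMQ11] concerns one family of basis functions, whereas ours apply to every algorithm.

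**Sampling methods:** The best general dimension-free bound that we know for our class comes from sparse sampling [KMN02]. It is exponential in the number of decision times, hence in a power of $1/\varepsilon$. Proposition 2 combines it with a causal form of sum-up rounding [SBD12], and we claim little novelty for that step. Proposition 1 lowers the cost to $\exp(\varepsilon^{-o(1)})$ for few sources. Proposition 4 shows that for many sources the exponent of Proposition 2 cannot be lowered.

Belomestny [Bel26] finds exact accuracy exponents at fixed dimension and discount factor, and shows that noise can make planning harder. There the transitions are unknown and must be sampled. In our hard instances they are known. Multilevel Picard methods have polynomial cost for semilinear heat equations [HJK22]; they do not cover degenerate diffusions such as those of section 4.

**Iterated integrals:** Lemma 2 is a discrete, controlled form of the stochastic Taylor expansion [KP92]. Such expansions underlie high-order schemes for control systems [GK01] and cubature on Wiener space [LV04]. Iterated integrals are used to parameterize stochastic controls in [BBH+24] and to encode paths in [FPL26]. Le Jan and Qian [LQ13] prove that the full family of iterated integrals determines a Brownian path. Section 4 needs a quantitative statement about the control, with finitely many integrals known to finite precision. The positivity test in Proposition 3 is the localizing matrix idea of Lasserre [Las01].

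## 6. Conclusion

For analytic dynamics, the dimension-free cost of stochastic dynamic programming is governed by the number of noise sources. With few sources, all policies stay near a set of subexponential size, on which value iteration can be run. With many, the noise records the actions in the state, and no algorithm improves on the exponent of tree search.

Two questions remain. We have not matched the constants $c$ and $C$ in the first part of the theorem. Also, the lower bounds use rewards that are only Lipschitz, and we do not know whether many noise sources remain as costly when the rewards are analytic too.
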